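# Every VC Class Has a Stable Compression Scheme: Interpolating with Bounded Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-theoretic generalization bounds are sharp only if an accurate learner, or an auxiliary learner standing in for it, reveals little about the training set. For classes of VC dimension $d$, the published general bound on the conditional mutual information (CMI) of an interpolating learner is $O(d\log n)$. Bounds free of the sample size $n$ were known for special classes, or for weaker information measures. This paper proves that every class of finite VC dimension has a *stable* sample compression scheme whose size depends only on $d$. The learner is deterministic and fits every realizable training set. Its output is unchanged by any deletion of examples outside a kernel of bounded size. Hence its CMI, and the number of training examples that can be traced from it, are bounded independently of $n$. We also characterize the closed binary classes that have a proper stable scheme. The main tool is a stable rule for electing a small committee. Our size bound is triply exponential in $d$, so the conjectured linear dependence on $d$ remains open.

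## 1 Introduction

Information-theoretic bounds control the generalization error by the information that a learner's output carries about its training set (Russo & Zou, 2016; Xu & Raginsky, 2017). The conditional mutual information (CMI) of Steinke & Zakynthinou (2020a) is always finite, and it also measures memorization: it says how well training examples can be told apart from held-out ones.

These bounds have limits. In stochastic convex optimization, they miss the minimax rate of gradient descent (Haghifam et al., 2023), and accurate learners can be forced to have large CMI (Attias et al., 2024). Peng et al. (2025) get around this trade-off by comparing the learner with "omniscient" auxiliary learners that memorize little. Those auxiliary learners have access to the data distribution, and Peng et al. name dependence on population quantities as their main limitation. This raises a basic question: *when can a learner that sees only the training set fit it exactly while memorizing only a bounded amount?*

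The question has been open even for binary classification. For VC dimension $d$, Steinke & Zakynthinou (2020a) construct an empirical risk minimizer with CMI at most $d\log n+2$, and they ask whether the logarithm can be removed (2020b). Haghifam et al. (2020; 2021) show that no function of $d$ bounds the CMI of *proper* interpolating learners. They conjecture that improper learners can have CMI $O(d)$ and training error $O(d/n)$. Hanneke & Wang (2026) prove this for *evaluated* CMI, which only sees the losses on the supersample, and leave the CMI of the output hypothesis open.

A related line of work studies *stable* compression schemes, whose output does not change when examples outside the compression set are deleted. The support vector machine is the standard example. A stable scheme of size $k$ has a risk bound with no $\log n$ factor (Bousquet et al., 2020) and CMI at most $2k\log 2$ (Haghifam et al., 2021). Such schemes are known for halfspaces, intersection-closed classes and classes of finite star number, among others. Moran & Yehudayoff (2016) give every VC class a compression scheme of size $2^{O(d)}$, but with no stability guarantee. To our knowledge, it was not known whether every VC class has a stable scheme of any finite size.

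We prove that it does. The scheme outputs a majority vote. Each voter is committed to a fixed pattern of errors on a few examples. The voters repeatedly elect a small set of further examples that they should all fit. Either their vote becomes correct on the whole training set, or they can be replaced by voters whose patterns shatter one more point. The latter can happen at most $d$ times.

Our contributions are: 1) a stable rule for electing a committee whose size does not depend on the number of voters (Theorem 1); 2) a stable compression scheme of bounded size for every VC class (Theorem 2); 3) bounds on CMI and tracing that are free of $n$ (Theorem 3); and 4) a characterization of proper stable compression (Theorem 4).

## 2 Preliminary

Write $[r]=\{1,\dots,r\}$. Logarithms are natural unless a base is shown. Let $\mathcal Z$ be the sample space, $\mathcal W$ a nonempty hypothesis space, and $\ell:\mathcal W\times\mathcal Z\to\{0,1\}$ a loss. We say that $w$ *errs* on $z$ if $\ell(w,z)=1$, and *fits* a set if it errs nowhere in it. A set is *realizable* if some $w\in\mathcal W$ fits it. We fix well-orders on $\mathcal W$ and on all other sets used below, so that "first" is always defined.

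### 2.1 VC Dimension

The *pattern* of $w$ on a finite set $C\subseteq\mathcal Z$ is $(\ell(w,z))_{z\in C}$. A set of patterns *shatters* $E\subseteq C$ if its restrictions to $E$ give all of $\{0,1\}^E$. The dimension $d$ is the largest size of a set shattered by the patterns of $\mathcal W$. Unless stated otherwise, $1\le d<\infty$.

In classification, $\mathcal Z=\mathcal X\times\mathcal Y$ and $\ell(w,(x,y))=\mathbf 1[w(x)\ne y]$. Then $d$ is the VC dimension for binary labels, and the graph dimension for general labels.

We use the minimax theorem for finite games and two classical facts.

- **Sauer's lemma** (Sauer, 1972). $\mathcal W$ has at most $(|C|+1)^d$ patterns on $C$.
- **$\varepsilon$-nets** (Haussler & Welzl, 1987; Blumer et al., 1989), in a weak form. There is a universal constant $c_0\ge1$ with the following property. For every $\varepsilon\in(0,1]$ and every distribution $P$ on a finite $S\subseteq\mathcal Z$, there is $Y\subseteq S$ with $|Y|\le c_0d/\varepsilon^2$ such that every $w$ fitting $Y$ has $\mathbb E_{z\sim P}\,\ell(w,z)\le\varepsilon$.

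### 2.2 Stable Compression

**Definition 1 (Stable map).** A map $F$ on the finite subsets of a set is *stable of size $k$* if every input $S$ has a *kernel* $\kappa(S)\subseteq S$, with $|\kappa(S)|\le k$, such that
$$\kappa(S)\subseteq S'\subseteq S\quad\Longrightarrow\quad F(S')=F(S)\ \text{ and }\ \kappa(S')=\kappa(S).$$

In classification, a *stable compression scheme* is a stable map whose value on every realizable $S$ is a predictor that fits $S$. Since $F(S)=F(\kappa(S))$, the predictor is reconstructed from the kernel with no side information. The scheme is *proper* if its values lie in $\mathcal W$. We apply $F$ to a sequence by forgetting order and repetitions.

### 2.3 Conditional Mutual Information

Let $\tilde z\in\mathcal Z^{n\times2}$ be a supersample and let $U$ be uniform on $\{0,1\}^n$. The training set is $\tilde z_U=(\tilde z_{i,U_i})_{i\in[n]}$. For a learner $\mathcal A$, define
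$$\mathrm{CMI}_n(\mathcal A)=\sup_{\tilde z}I(\mathcal A(\tilde z_U);U).$$
This dominates the CMI under any data distribution $\mu$. Let $\mathcal L_\mu$ denote the population risk. In statements involving $\mu$ we assume the usual measurability, which is automatic if $\mathcal Z$ is countable.

**Lemma 1** (Steinke & Zakynthinou, 2020a)**.** *If $\mathcal A(S)$ fits $S\sim\mu^n$ almost surely, then $\mathbb E\,\mathcal L_\mu(\mathcal A(S))\le \mathrm{CMI}_n(\mathcal A)/(n\log2)$.*

## 3 Proposed Stable Vote

### 3.1 Why Existing Schemes Are Unstable

Consider returning the first hypothesis that fits $S=\{z_1,\dots,z_n\}$. Suppose the order begins with $w_1,\dots,w_n$, where $w_i$ errs only on $z_i$. Then deleting any example changes the output. Yet the majority of $w_1,w_2,w_3$ fits $S$, and it can be formed without inspecting any example.

**Insight 1.** *A stable learner should tolerate errors made by few voters, and spend its kernel on errors shared by many.*

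Moran & Yehudayoff (2016) also output a vote, which they obtain by solving a game against the whole sample. Few examples *describe* their vote, but all examples may affect *which* vote is chosen. We need to certify the choice as well.

The simplest certified choice is a search for the first tuple in $S$ with a given property. The answer stays first after deletions, provided that the tuple itself is kept. We also need to find objects that withstand *every* challenger in $S$. This is harder, because deleting challengers creates new valid answers. We use the following principle.

**Principle 1.** *The point at which a monotone test switches from false to true is certified by two evaluations of the test, one on each side.*

### 3.2 Stable Committees

Let $\mathcal U$ be a universe of *options*. Each voter $b\in[r]$ has a utility $u_b$ on $\mathcal U$, with values in a linearly ordered set. A *committee* $A$ is a nonempty tuple of options, and $u_b(A)=\max_{y\in A}u_b(y)$. The *opposition* of an option $y$ to $A$ is
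$$\operatorname{opp}(y,A)=\tfrac1r\,\big|\{b: u_b(y)>u_b(A)\}\big|.$$

Taking every voter's favorite option is stable and leaves no opposition, but needs $r$ seats. Committees with small opposition and size independent of $r$ are known to exist (Jiang et al., 2020). We show that one can be chosen stably.

**Theorem 1 (Stable committee).** *Let $r,s\ge1$ be integers and $q=s2^s$. For any $r$ voters, there is a stable map of size at most $2rq\,5^{rs}$ with the following property. Given a nonempty finite $\mathcal O\subseteq\mathcal U$, it returns a committee $A$ of $sq$ options from $\mathcal O$ such that*
$$\operatorname{opp}(y,A)\le 9\cdot2^{-s}\qquad\text{for all }y\in\mathcal O.$$

The kernel depends on $r$, but the committee size does not. The proof is in Appendix B.1. It splits the set of committees along the voters' utilities in cyclic order, as in a $k$-d tree, and locates each split by Principle 1.

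### 3.3 Growing the Vote and Exploiting the VC Dimension

Fix $\gamma\in(0,1/2)$. A list of hypotheses is *$\gamma$-consistent* with $S$ if, for each $z\in S$, at most a $\gamma$ fraction of its entries err on $z$.

**Definition 2 (Panel).** A *panel* consists of a finite set $C\subseteq\mathcal Z$ and a list $\sigma_1,\dots,\sigma_r$ of patterns of hypotheses on $C$, with repetitions allowed. Let $p(\sigma)$ be the fraction of the list equal to $\sigma$. For finite $X\subseteq\mathcal Z$, define
$$h_b(X)=\text{the first }w\in\mathcal W\text{ that has pattern }\sigma_b\text{ on }C\text{ and fits }X.$$
If there is none, set $h_b(X)=\infty$, which comes after all of $\mathcal W$. Let $L(X)$ be the list $(h_b(X))_{b\in[r]}$, with each $\infty$ replaced by a fixed hypothesis $w_0$.

Note that $h_b(X)$ is nondecreasing in $X$.

**Definition 3 (Rich panel).** A panel is *$(e,\varepsilon)$-rich* for $S$ if both conditions hold:

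1. There is a finitely supported distribution on $\mathcal W$ whose pattern on $C$ has law $p$, and which errs on each $z\in S$ with probability at most $\varepsilon$.
2. Every set of patterns with $p$-mass at least $\varepsilon$ shatters some $e$-element subset of $C$.

**The chain of a panel.** Set $s=\lceil\log_2(72/\gamma)\rceil$ and $K=s^22^s$. Given a panel, a finite set $S$ and integers $T,m\ge1$, we build sets
$$\emptyset=X_0\subseteq X_1\subseteq\dots\subseteq X_{2T}\subseteq S.$$
Given $X_j$, apply Theorem 1. The options are the subsets $Y\subseteq S$ with $|Y|\le m$, and the utilities are $u_b(Y)=h_b(X_j\cup Y)$. Let $X_{j+1}$ be the union of $X_j$ and the $K$ elected options. Then $|X_{2T}|\le 2TKm$. By monotonicity of $h_b$,
$$\big|\{b: h_b(X_j\cup Y)>h_b(X_{j+1})\}\big|\le\frac{\gamma r}{8}\qquad\text{for all }Y\subseteq S,\ |Y|\le m. \tag{1}$$

**Proposition 1 (Fit or shatter).** *Let $\varepsilon'\in(0,1]$ and set*
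$$T=\Big\lceil\frac{8}{\gamma\varepsilon'}\Big\rceil,\qquad m=\Big\lceil\frac{4c_0d}{\varepsilon'^2}\Big\rceil,\qquad M=2TKm,\qquad \varepsilon=\frac{\gamma\varepsilon'}{8M}. \tag{2}$$
*Let a panel on $C$ be $(e,\varepsilon)$-rich for $S$, and let $R\ge(|C|+M+1)^d$ be an integer. Then at least one of the following holds:*

- *one of $L(X_1),\dots,L(X_{2T})$ is $\gamma$-consistent with $S$;*
- *some panel on $C\cup X_{2T}$ with at most $2R$ voters is $(e+1,\varepsilon')$-rich for $S$.*

The proof is in Appendix B.2. It relies on $M$ being independent of $r$: this forces a single elected example to split the patterns of many voters. Since no panel is $(d+1,1)$-rich, iterating gives our main result, proved in Appendix B.3.

**Theorem 2 (Stable compression).** *For every $\gamma\in(0,1/2)$ there is a stable map on the finite subsets of $\mathcal Z$, of size*
$$k(d,\gamma)\le\exp\!\big((d/\gamma)^{O(d4^d)}\big),$$
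*which returns a list of hypotheses from $\mathcal W$. The list is $\gamma$-consistent with the input whenever the input is realizable.*

*In particular, take $\gamma=1/3$ and the plurality vote of the list. Every class of VC dimension $d$, or of graph dimension $d$, has a stable compression scheme of size $k(d)=2^{2^{2^{O(d)}}}$.*

### 3.4 Discussion and Comparison

The scheme of Moran & Yehudayoff (2016) is much smaller than ours. However, compression to $k$ examples without stability only guarantees CMI $k\log(2n)$, and this logarithm is necessary for some schemes (Haghifam et al., 2021).

Several ingredients come from earlier work. Breaking ties by a well-order follows Steinke & Zakynthinou (2020a). Combining $\varepsilon$-nets with the minimax theorem follows Moran & Yehudayoff (2016). The existence of good committees, reproved in Appendix A, comes from Cheng et al. (2019) and Jiang et al. (2020), who use the word "stable" in an unrelated sense. Cyclic splitting is due to Bentley (1975). The pigeonhole step in Proposition 1 is of the kind used by Erdős (1964). Our panels are related in spirit to the theorem of Bays et al. (2021) that concepts are majorities of concepts determined by few labels. The new steps are the stable election and its use in Proposition 1.

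## 4 Extensions

**Bounded information.** Theorem 2 answers the question from the introduction. The passage from stability to CMI in part (a) is due to Haghifam et al. (2021). Appendix C gives a proof for worst-case supersamples.

**Theorem 3.** *Every classification problem of dimension $d$ has a deterministic learner $\mathcal A$ that fits every realizable training set and satisfies the following for all $n$, with $k=k(d)$.*

*(a) $\mathrm{CMI}_n(\mathcal A)\le2k\log2$.*

*(b) If some $w\in\mathcal W$ has $\mathcal L_\mu(w)=0$, then $\mathbb E\,\mathcal L_\mu(\mathcal A(S))\le 2k/n$ for $S\sim\mu^n$.*

*(c) Let $\mu$ be arbitrary, $(Z_0,\dots,Z_n)\sim\mu^{n+1}$ and $W=\mathcal A(Z_1,\dots,Z_n)$. Every $\{0,1\}$-valued membership test $\phi$ with $\mathbb E\,\phi(W,Z_0)\le\xi$ satisfies*
$$\mathbb E\sum_{i=1}^n\phi(W,Z_i)\le n\xi+2k.$$

Part (b) follows from (a) and Lemma 1. Thus the basic CMI bound gives the rate $O(1/n)$ for every VC class. Compared with Hanneke & Wang (2026), we bound the information in the whole output hypothesis and fit the data exactly, with a much worse dependence on $d$. For false-positive rates $\xi=O(1/n)$, part (c) is free of $n$, whereas the general tracing bound of Voitovych et al. (2025) is $O(d\log^2n)$.

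Theorem 3 also gives a counterpart of the auxiliary learners of Peng et al. (2025) for interpolating classifiers. Their learner $\mathbb E[W\mid Z_{-i}]$ forgets the $i$-th example by averaging over $\mu$. Our learner has the same training predictions as any interpolating hypothesis in $\mathcal W$, depends on only $k$ examples, and never uses $\mu$.

The optimal information cost of interpolation therefore obeys a dichotomy.

**Corollary 1.** *For a binary class of VC dimension $d\le\infty$, let $I_n^*$ be the infimum of $\mathrm{CMI}_n$ over learners that fit all realizable training sets. Then*
$$I_n^*\ge\tfrac{\log 2}{8}\,(\min\{d,n\}-1).$$
*Moreover, $I_n^*$ is bounded in $n$ if $d<\infty$, and is $\Theta(n)$ if $d=\infty$.*

**Proper schemes.** The *dual Helly number* of a binary class (Bousquet et al., 2020) is the least $t$ such that every non-realizable subset of $\mathcal Z$, finite or infinite, has a non-realizable subset of size at most $t$. A class is *closed* if it is closed in the product topology on $\{0,1\}^{\mathcal X}$. Every class on a finite domain is closed.

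**Theorem 4.** *A binary class with VC dimension $d$ and dual Helly number $t<\infty$ has a proper stable compression scheme of size $k(d,\frac1{t+2})$. Theorem 3 then holds with a proper learner and this value of $k$. Conversely, a closed class with a proper stable scheme of size $k$ has $t\le2k+1$.*

Hence a closed VC class has a proper stable scheme of finite size if and only if its dual Helly number is finite.

## 5 Conclusion and Limitation

For binary classification, three properties are equivalent: finite VC dimension, stable compression of bounded size, and interpolation with bounded CMI. No access to the data distribution is needed to keep memorization bounded.

The main limitation is quantitative. Our bound is triply exponential in $d$, while the lower bound is linear. We have proved the conjecture of Haghifam et al. (2020) on improper learners with $O(d)$ replaced by a function of $d$, and the linear version remains open. The learner is also computationally inefficient, and our results do not bound the information used by SGD itself.

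## A Technical Lemmas

**Lemma A.1 (Closure properties).**

*(a) Search. Let $Q$ be a fixed linearly ordered set of $q$-tuples. The map that returns the first element of $Q\cap S^q$, or "none", is stable of size $q$. The same holds for the last element.*

*(b) Composition. Suppose a deterministic procedure accesses $S$ only through at most $t$ adaptively chosen stable maps, each of size at most $k$. Then it is stable of size $tk$.*

*(c) Lifting. Let $\mathcal O(S)=\{Y\subseteq S:|Y|\le m\}$. If $G$ is stable of size $k$ on finite families of sets of size at most $m$, then $S\mapsto G(\mathcal O(S))$ is stable of size $km$.*

*Proof.* (a) The kernel is the set of entries of the answer, or $\emptyset$ if there is no answer.

(b) The kernel is the union of the kernels of the calls made. Suppose $S'\subseteq S$ contains this union. By induction, the run on $S'$ makes the same calls and obtains the same answers and kernels. The final kernel has size at most the sum of the sizes of the calls.

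(c) The kernel $\kappa(S)$ is the union of the sets in $\kappa_G(\mathcal O(S))$. If $\kappa(S)\subseteq S'\subseteq S$, then $\kappa_G(\mathcal O(S))\subseteq\mathcal O(S')\subseteq\mathcal O(S)$, and stability of $G$ applies. ∎

In the next two lemmas and in Appendix B.1, set $\delta=2^{-s}$ and $q=s2^s$.

**Lemma A.2 (Rounding).** *Let $D$ be a finitely supported distribution on committees. One can choose $s$ committees from its support, as a function of $D$ and the utilities alone, whose concatenation $A$ satisfies*
$$\operatorname{opp}(y,A)\le2\,\mathbb E_{B\sim D}\operatorname{opp}(y,B)+\delta\qquad\text{for all }y\in\mathcal U.$$

*Proof.* Let $t_b$ be a median of $u_b(B)$. Thus both $u_b(B)\ge t_b$ and $u_b(B)\le t_b$ have probability at least $1/2$. If $A$ concatenates $s$ independent draws from $D$, then $\Pr[u_b(A)<t_b]\le\delta$ for each $b$. Fix the first outcome in which at most $\delta r$ voters have $u_b(A)<t_b$.

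Any other voter with $u_b(y)>u_b(A)$ has $u_b(y)>t_b$, and hence $\Pr[u_b(y)>u_b(B)]\ge1/2$. The fraction of such voters is at most $2\,\mathbb E\operatorname{opp}(y,B)$. ∎

**Lemma A.3 (Existence).** *For every nonempty finite $\mathcal O$, there is $A^*\in\mathcal O^q$ with $\operatorname{opp}(y,A^*)\le3\delta$ for all $y\in\mathcal O$.*

*Proof.* Let $P$ be any distribution on $\mathcal O$. Draw $y$ and the $2^s$ entries of a committee $B$ independently from $P$. By symmetry, each voter strictly prefers $y$ to all entries of $B$ with probability at most $1/(2^s+1)\le\delta$. So some $B$ has $\mathbb E_{y\sim P}\operatorname{opp}(y,B)\le\delta$.

By the minimax theorem, some distribution $D$ on $\mathcal O^{2^s}$ has $\mathbb E_{B\sim D}\operatorname{opp}(y,B)\le\delta$ for all $y\in\mathcal O$. Apply Lemma A.2. ∎

## B Proofs and Details for Sec. 3 Proposed Stable Vote

### B.1 Proof of Theorem 1

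For each voter $b$, order $\mathcal U^q$ by $u_b$, breaking ties by a fixed order. At level $j\ge1$ we use the order of the voter $b\equiv j\pmod r$. A *region* is a subset $Q\subseteq\mathcal U^q$. We write $Q_{\prec A}$, $Q_{\preceq A}$ and $Q_{\succeq A}$ for its parts relative to a committee $A$ in the current order.

**Step 1: a monotone test.** For a fixed input $\mathcal O$, define resistance recursively.

- $Q$ is *$0$-resistant* if $Q\cap\mathcal O^q\neq\emptyset$ and, for each $y\in\mathcal O$, at most $3\delta r$ voters strictly prefer $y$ to every committee in $Q\cap\mathcal O^q$.
- $Q$ is *$j$-resistant* if there is a *pivot* $A\in Q\cap\mathcal O^q$ such that $Q_{\preceq A}$ and $Q_{\succeq A}$ are both $(j-1)$-resistant. The parts are taken in the order of level $j$.

Induction on $j$ gives three facts:

1. A region disjoint from $\mathcal O^q$ is not $j$-resistant.
2. Resistance is monotone. If $Q$ is $j$-resistant and $Q\cap\mathcal O^q\subseteq Q'$, then $Q'$ is $j$-resistant. For $j\ge1$, use the same pivot.
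3. For $A^*$ from Lemma A.3, the region $\{A^*\}$ is $j$-resistant for every $j$. Indeed, both of its parts at $A^*$ equal $\{A^*\}$.

Hence $\mathcal U^q$ is $j$-resistant for every $j$ whenever $\mathcal O\ne\emptyset$.

**Step 2: the test can be run stably.** We construct, for every fixed region $Q$, a stable map $F_{j,Q}$ of $\mathcal O$ with size at most $2rq\,5^j$. It returns "fail" if $Q$ is not $j$-resistant. Otherwise it returns a complete binary tree of depth $j$, obtained by splitting $Q$ at pivots in the orders of levels $j,\dots,1$. Each leaf is a $0$-resistant region, and comes with a representative committee that lies in the leaf and in $\mathcal O^q$.

For $j=0$, search for the last committee $A_b\in Q\cap\mathcal O^q$ in each voter's order. Fail if there is none. Next, search for the first $y\in\mathcal O$ with
$$|\{b:u_b(y)>u_b(A_b)\}|>3\delta r.$$
Fail if such a $y$ exists. Otherwise return the leaf $Q$ with representative $A_1$. By Lemma A.1, this map is stable, with size at most $(r+1)q\le2rq$.

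For $j\ge1$, first run $F_{j-1,Q}$. If it fails, then by monotonicity no part of $Q$ is $(j-1)$-resistant. Return "fail" with the same kernel. This case is clearly stable.

Otherwise let $A$ be the least committee in $Q\cap\mathcal O^q$ for which $Q_{\preceq A}$ is $(j-1)$-resistant. It exists because the greatest one qualifies. Run the three maps
$$F_{j-1,\,Q_{\prec A}},\qquad F_{j-1,\,Q_{\preceq A}},\qquad F_{j-1,\,Q_{\succeq A}}.$$
The first fails by minimality of $A$ and facts 1 and 2. The second succeeds. Every valid pivot $A'$ satisfies $A'\succeq A$, and so $Q_{\succeq A'}\subseteq Q_{\succeq A}$. Therefore $Q$ is $j$-resistant exactly when the third map succeeds. If it does, join the two returned trees under the pivot $A$. If not, return "fail".

In both cases, let the kernel consist of the entries of $A$ and the kernels of all four runs. Its size is at most $q+4\cdot2rq\,5^{j-1}\le2rq\,5^j$.

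To check stability, let $\mathcal O'\subseteq\mathcal O$ contain this kernel. The four runs have the same outputs and kernels on $\mathcal O'$, and $A\in(\mathcal O')^q$. So for the input $\mathcal O'$, the region $Q_{\preceq A}$ is $(j-1)$-resistant and $Q_{\prec A}$ is not. By monotonicity *for the input $\mathcal O'$*, the committee $A$ is again the least qualifying one. Hence the output and the kernel are unchanged.

**Step 3: the representatives face little opposition.** Run $F_{rs,\mathcal U^q}$. Let $D$ be the distribution of the representative of a uniformly random leaf.

Fix $y\in\mathcal O$ and a voter $b$. Call a region *mixed* if it contains a committee with $u_b$-value below $u_b(y)$ and one with $u_b$-value at least $u_b(y)$. Subregions of an unmixed region are unmixed.

Consider a split at a pivot $A$ in the order of voter $b$. If $u_b(A)<u_b(y)$, the lower child is unmixed. Otherwise the upper child is unmixed. Every root-to-leaf path has $s$ splits in this voter's order. So a random leaf is mixed with probability at most $2^{-s}=\delta$.

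Suppose a leaf is unmixed and $b$ strictly prefers $y$ to its representative. Then $b$ strictly prefers $y$ to every committee in the leaf. Since the leaf is $0$-resistant, at most $3\delta r$ voters do so. Averaging over leaves and voters gives
$$\mathbb E_{B\sim D}\operatorname{opp}(y,B)\le3\delta+\delta=4\delta.$$

Lemma A.2 turns $D$ into a committee of $sq$ options with opposition at most $9\delta$. This step uses only the returned tree, so it preserves stability. ∎

### B.2 Proof of Proposition 1

Assume that none of $L(X_1),\dots,L(X_{2T})$ is $\gamma$-consistent with $S$. Put $C'=C\cup X_{2T}$.

**Step 1: many voters can fit any small set while erring on the chain.** First, for every $X\subseteq S$ with $|X|\le M$,
$$|\{b:h_b(X)=\infty\}|\le\varepsilon Mr\le\gamma r/8. \tag{3}$$
Indeed, if $h_b(X)=\infty$, then every hypothesis with pattern $\sigma_b$ errs somewhere in $X$. The distribution in Definition 3 errs somewhere in $X$ with probability at most $\varepsilon M$.

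Fix $Y\subseteq S$ with $|Y|\le m$, and fix $j\in\{0,2,\dots,2T-2\}$. There is $z\in S$ on which more than $\gamma r$ entries of $L(X_{j+1})$ err. From these voters, discard:

- those counted in (3) for $X_{j+1}$;
- those counted in (1) for the index $j$ and the set $Y$;
- those counted in (1) for the index $j+1$ and the set $\{z\}$.

At least $\gamma r-3\gamma r/8\ge\gamma r/2$ voters remain. Each of them satisfies
$$h_b(X_j\cup Y)\le h_b(X_{j+1})<h_b(X_{j+1}\cup\{z\})\le h_b(X_{j+2}).$$
The middle inequality is strict because $h_b(X_{j+1})$ is a hypothesis that errs on $z$.

Call such a pair $(b,j)$ *good*. For a good pair, $h_b(X_j\cup Y)$ is a hypothesis with pattern $\sigma_b$ on $C$. It fits $X_j\cup Y$. It does not fit $X_{j+2}$, because it precedes $h_b(X_{j+2})$.

**Step 2: their patterns are spread out.** There are at least $\gamma rT/2$ good pairs. Let $\pi_Y$ be the law of $h_b(X_j\cup Y)$ for a uniformly random good pair. Let $p_Y$ be the law of its pattern on $C'$.

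This pattern determines $\sigma_b$. It also determines $j$, as the unique even index for which the pattern vanishes on $X_j$ but not on $X_{j+2}$. Hence, for all patterns $\tau$ on $C'$ and $\sigma$ on $C$,
$$p_Y(\tau)\le\frac{2\,p(\tau|_C)}{\gamma T},\qquad\sum_{\tau:\ \tau|_C=\sigma}p_Y(\tau)\le\frac{2\,p(\sigma)}{\gamma}. \tag{4}$$

**Step 3: mixing over $Y$.** Let $P$ be any distribution on $S$. Choose an $(\varepsilon'/2)$-net $Y$ for $P$, of size at most $m$. Every hypothesis in the support of $\pi_Y$ fits $Y$, so
$$\mathbb E_{z\sim P}\,\mathbb E_{w\sim\pi_Y}\ell(w,z)\le\varepsilon'/2.$$
Apply the minimax theorem to the finite game between $Y$ and $z$. It gives a mixture $\bar\pi$ of the distributions $\pi_Y$ that errs on each $z\in S$ with probability at most $\varepsilon'/2$. Its pattern law $\bar p$ on $C'$ still satisfies (4).

**Step 4: the new panel.** By Sauer's lemma there are at most $R$ patterns on $C'$. List each pattern $\tau$ exactly $\lfloor2R\,\bar p(\tau)\rfloor$ times. The list has length between $R$ and $2R$, so its law $p'$ satisfies $p'\le2\bar p$.

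The distribution $\sum_\tau p'(\tau)\,\bar\pi(\cdot\mid\tau)$ has pattern law $p'$ and is pointwise at most $2\bar\pi$. It therefore errs on each $z\in S$ with probability at most $\varepsilon'$. This is condition 1 of Definition 3.

**Step 5: one more point is shattered.** Let $\Sigma$ be a set of patterns on $C'$ with $p'(\Sigma)\ge\varepsilon'$. Let $B$ be the set of patterns on $C$ that have at least two extensions in $\Sigma$.

Members of $\Sigma$ whose restriction to $C$ is outside $B$ have distinct restrictions. By the first bound in (4), their total $p'$-mass is at most $4/(\gamma T)\le\varepsilon'/2$. By the second bound, the other members have mass at most $4p(B)/\gamma$. Thus $p(B)\ge\gamma\varepsilon'/8$.

For each $\sigma\in B$, choose a point of $C'\setminus C$ on which two of its extensions in $\Sigma$ differ. There are at most $M$ points to choose from. So some point $z$ is chosen by a subset $B_z\subseteq B$ with
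$$p(B_z)\ge\frac{\gamma\varepsilon'}{8M}=\varepsilon.$$
By richness, $B_z$ shatters a set $E\subseteq C$ of size $e$. Every member of $B_z$ has extensions in $\Sigma$ with both values at $z$. Hence $\Sigma$ shatters $E\cup\{z\}$, which is condition 2. ∎

### B.3 Proof of Theorem 2

**Parameters.** Set $\varepsilon_{d+1}=1$. For $e=d,d-1,\dots,0$, obtain $(T_e,m_e,M_e,\varepsilon_e)$ from (2) with $\varepsilon'=\varepsilon_{e+1}$. Set
$$R=\Big(1+\sum_{e=0}^dM_e\Big)^d.$$
These numbers depend only on $d$ and $\gamma$.

**The procedure.** To *explore* a panel on $C$ at depth $e$:

1. Build its chain with parameters $T_e,m_e$.
2. Record the lists $L(X_1),\dots,L(X_{2T_e})$.
3. If $e<d$, explore every panel on $C\cup X_{2T_e}$ with at most $2R$ voters at depth $e+1$, in a fixed order.

Start at depth $0$ with the panel that has $C=\emptyset$ and one voter. Then, for each recorded list, search for the first $z\in S$ on which more than a $\gamma$ fraction of the list errs. Return the first list for which there is no such $z$. If every list has one, return $(w_0)$.

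Since the procedure explores all panels, it never needs to test richness.

**Correctness.** Let $S$ be realizable. The initial panel is $(0,\varepsilon_0)$-rich. For condition 1, take the point mass on a hypothesis that fits $S$. For condition 2, every nonempty set of patterns shatters $\emptyset$.

Suppose no recorded list is $\gamma$-consistent. A panel at depth $e$ has $|C|\le\sum_{i<e}M_i$, so $R$ meets the requirement of Proposition 1. By induction, for each $e\le d$ some panel explored at depth $e$ is $(e,\varepsilon_e)$-rich. One more application gives a $(d+1,1)$-rich panel. Its patterns shatter $d+1$ points, which is a contradiction.

**Stability and size.** The procedure accesses $S$ only through committee elections and searches. In each election, the utilities depend on $S$ only through earlier answers. By Theorem 1 and Lemma A.1(c), an election at depth $e$ is stable of size at most $4Rq\,m_e5^{2Rs}$, where $q=s2^s$.

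Each panel has at most $2R^{2R+1}$ children. So at most $(2R^{2R+1})^{d+1}$ panels are explored. Each accounts for $2T_e$ elections and $2T_e$ searches. All of $d,s,q,T_e,m_e$ are at most $R$. By Lemma A.1(b), the procedure is stable of size $\exp(O(R^3))$ on all finite inputs, realizable or not.

It remains to bound $R$. Put $a=d/\gamma>2$. From (2),
$$M_e\le a^{O(1)}\varepsilon_{e+1}^{-3},\qquad \varepsilon_e^{-1}\le a^{O(1)}\varepsilon_{e+1}^{-4}.$$
Hence $M_e\le\varepsilon_e^{-1}\le a^{O(4^d)}$ for every $e$, and $R\le a^{O(d4^d)}$. This gives the stated size.

Finally, take $\gamma=1/3$ in a classification problem. At least two thirds of the list predict the correct label at each training point, so its plurality vote fits $S$. Taking the vote, with a fixed rule for ties, preserves stability. ∎

## C Proofs and Details for Sec. 4 Extensions

### C.1 Proof of Theorem 3

Let $\mathcal A$ be the scheme from Theorem 2. Call a position in a training sequence *essential* if deleting it changes the output. The example in an essential position lies in the kernel and occurs only once. So every sequence has at most $k$ essential positions.

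Suppose two sequences differ only at position $i$ and have different outputs. Deleting position $i$ makes them equal, so $i$ is essential for at least one of them.

(a) Fix $\tilde z$ and write $W(U)=\mathcal A(\tilde z_U)$. Let $U^{\oplus i}$ be $U$ with bit $i$ flipped. The bits of $U$ are independent and $W$ is a function of $U$, so
$$I(W;U)\le\sum_{i=1}^nI(W;U_i\mid U_{-i})=\log2\sum_{i=1}^n\Pr\big[W(U)\ne W(U^{\oplus i})\big].$$
Since $U$ and $U^{\oplus i}$ have the same law, the last sum is at most twice the expected number of essential positions. This is at most $2k$.

(b) Combine (a) with Lemma 1.

(c) Let $W^{(i)}$ be the output after replacing $Z_i$ by $Z_0$. Then $(W^{(i)},Z_i)$ has the same law as $(W,Z_0)$. Therefore
$$\mathbb E\,\phi(W,Z_i)\le\xi+\Pr[W\ne W^{(i)}].$$
As in (a), these probabilities sum to at most $2k$. ∎

### C.2 Proof of Corollary 1

The upper bounds are Theorem 3(a) and the trivial bound $n\log2$.

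For the lower bound we use the standard hard distribution. Let $v=\min\{d,n\}$, and assume $v\ge2$. Take $v$ shattered instances. Give mass $1/n$ to each of the first $v-1$, and the remaining mass to the last. Label them uniformly at random.

Each of the first $v-1$ instances is absent from the training set with probability $(1-1/n)^n\ge1/4$. When absent, it is misclassified with probability $1/2$. So for every learner, some labeling gives expected risk at least $(v-1)/(8n)$. Lemma 1 gives the claim. ∎

### C.3 Proof of Theorem 4

Apply Theorem 2 with $\gamma=1/(t+2)$. Let $D\subseteq\mathcal Z$ be the set of all labeled points on which at most a $\gamma$ fraction of the returned list errs. Since $t\gamma<1$, any $t$ points of $D$ are fitted by some member of the list. By the definition of $t$, the set $D$ is realizable.

Return the first $w\in\mathcal W$ that fits $D$. This is a function of the list, so it is stable. If $S$ is realizable, then $S\subseteq D$, so $w$ fits $S$. The proof of Theorem 3 applies to this scheme without change.

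Conversely, let $F$ be a proper stable scheme of size $k$. Let $S$ be a finite, inclusion-minimal non-realizable set. For distinct $z,z'\in S$, we claim that
$$z'\in\kappa(S\setminus\{z\})\quad\text{or}\quad z\in\kappa(S\setminus\{z'\}).$$
Otherwise stability gives
$$F(S\setminus\{z\})=F(S\setminus\{z,z'\})=F(S\setminus\{z'\}).$$
This member of $\mathcal W$ would fit all of $S$, which is impossible.

Counting pairs gives $\binom{|S|}2\le k|S|$, so $|S|\le2k+1$. For a closed class, compactness shows that every non-realizable set contains a finite one, and hence a minimal finite one. Therefore $t\le2k+1$. ∎
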